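# Online Learning with LLM Experts from Limited Win-or-Lose Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study routing $T$ prompts with $d$ features to $K$ large language model experts, when an expert's reward is whether it wins the prompt and only $m$ bandit rewards can be observed. Known bounds charge a factor $\sqrt K$ for bandit feedback. We show that for linear win rates the true price depends on the budget. For $T\ge dK^3$ and $m\ge dK^2$, the minimax regret is, up to logarithms, the median of
$$T\sqrt{d/m},\qquad d^{1/3}T^{2/3},\qquad T\sqrt{d\min\{d,K\}/m}.$$
Thus bandit feedback is as good as full information up to $m=d^{1/3}T^{2/3}$, and multiplying that budget by $\min\{d,K\}$ does not improve the rate. We also determine the rate for all horizons and budgets when $K\le d$, and for all $K$ when $m=T$. The results extend to prompts with several winners.

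## 1 Introduction

*Large language models (LLMs)* are commonly compared by their *win rates*. Wei et al. (2026) motivate prompt routing with the win rates of six models on the Nectar dataset: $0.182$, $0.091$, $0.203$, $0.319$, $0.073$ and $0.132$. In their experiments, they fit linear experts to one-hot vectors that mark the best response. With $m$ observations in $T$ rounds, they obtain regret $\tilde O(dT/\sqrt m)$ under full information and $\tilde O(dT\sqrt{K/m})$ under bandit feedback. They attribute the factor $\sqrt K$ to seeing $K$ times fewer rewards.

Win rates, however, are nonnegative and sum to one, and their analysis uses neither fact. We ask: *what is the price of bandit feedback under a budget when the mean rewards are win rates?*

We allow $s$ winners per prompt, and write
$$\kappa=\min\{K,sd\},\qquad m_0=(sd)^{1/3}T^{2/3}.$$
For $T\ge dK^3/s^2$, the answer is as follows.

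| Budget | Minimax regret, up to logarithms |
|---|---|
| $m\le dK^2/s$ | $\min\{T,\ TdK/m\}$ |
| $dK^2/s\le m\le m_0$ | $T\sqrt{sd/m}$ |
| $m_0\le m\le(\kappa/s)m_0$ | $(sd)^{1/3}T^{2/3}$ |
| $(\kappa/s)m_0\le m\le T$ | $T\sqrt{d\kappa/m}$ |

The best earlier bound that we know for this model is $\tilde O(T\sqrt{dK/m})$. It follows by training SupLinUCB (Chu et al., 2011) on a random subset of the rounds. Appendix B discusses other work. Our contributions are:

1. For scarce feedback (Section 3), we give an efficient algorithm and a matching lower bound for every $m\le m_0$. With one winner and $dK^2\le m\le m_0$, the algorithm attains the full-information rate.
2. For plentiful feedback (Section 4), we give two algorithms whose regret grows polynomially with $K$ only through the additive term $TdK/m$, once $K\ge sd$. We also prove the lower bound behind the plateau in the table.
3. Our bounds match for all $T$ and $m$ when $K\le sd$. They also match for all $K$ when $m=T$. With one winner, this last case is bandit multiclass classification with linear class probabilities, and its minimax regret is
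$$\tilde\Theta\Big(\min\Big\{T,\ dK+\min\{\sqrt{dKT},\ d\sqrt T,\ d^{1/3}T^{2/3}\}\Big\}\Big).$$

**Technical Novelty:** A win indicator has low variance on prompts where the expert rarely wins. By linearity, what is learned there transfers to prompts where the expert is a contender. The most informative evaluations can therefore come from routing to a bad expert on purpose. A learner can afford about $m_0$ such rounds, which produces the plateau. For larger budgets we use two consequences of combining linearity with nonnegativity. Only $O(sd)$ experts can ever have a constant win rate, and the experts can be merged into $\tilde O(s/\varepsilon)$ linear teams at a loss of $O(\varepsilon)$ per round.

**Outline:** Section 2 defines the model. Sections 3 and 4 give the algorithms and results. Appendix A contains the full proofs.

## 2 Problem Setting

**Notation:** Let $[K]=\{1,\dots,K\}$, $\|x\|_A=\sqrt{x^\top Ax}$ and $\varepsilon_j=2^{-j}$. Prompt norms are bounded by $L$. We put $\ell=4\log(2KTL)$, and $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$.

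**Problem Formulation:** Fix integers $1\le s\le K/2$ and $1\le m\le T$. An instance consists of:

- prompts $x_1,\dots,x_T\in\mathbb R^d$ with $\|x_t\|_2\le L$, chosen arbitrarily before play;
- unknown parameters $\theta_1,\dots,\theta_K$ with $\|\theta_a\|_2\le1$;
- independent reward vectors $r_t\in\{0,1\}^K$, each with exactly $s$ ones, such that $\mathbb E r_{t,a}=\mu_{t,a}:=\langle\theta_a,x_t\rangle$.

It follows that
$$0\le\mu_{t,a}\le1,\qquad\sum_a\mu_{t,a}=s.\tag{1}$$
Conversely, every vector satisfying (1) is a mixture of binary vectors with $s$ ones. Our upper bounds use only $r_{t,a}\in[0,1]$ and $\sum_a\mu_{t,a}\le s$. We assume $L\ge\sqrt d$, the scale used in the lower bounds of Wei et al.

**Limited Feedback:** We use the bandit protocol of Wei et al. In round $t$, the learner sees $x_t$ and plays an expert $a_t$. It may then query any rounds $\tau\le t$ and see $r_{\tau,a_\tau}$, making at most $m$ queries in total. Let $a_t^\star$ be a best expert in round $t$ and let $\mu_t^\star$ be its mean. The regret is
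$$\mathsf{Reg}(T)=\mathbb E\sum_{t=1}^T(\mu_t^\star-\mu_{t,a_t}).$$
We write $\mathcal R$ for its infimum over learners of its supremum over instances. Our lower bounds allow queries to past rounds. Our algorithms query only the current round.

## 3 Scarce Feedback

When $m$ is small, the learner can afford to lose every round that it evaluates. We use this freedom to imitate full information.

### 3.1 Algorithm

All our algorithms take an accuracy $\varepsilon=2^{-J}\in[1/T,1/2]$, which is tuned in Appendix A.1. They play arbitrarily if the budget runs out. They are built from the following weighted regression, which follows Zhao et al. (2023).

**Estimator $\mathsf{Est}(v,\delta)$**, for $0<\delta\le\min\{v,1\}$. Let $\alpha^2=\delta^2/(16v\ell)$, and start from $V=\alpha^2I_d$ and $y=0$. The estimator *knows* $x$ if $\|x\|_{V^{-1}}\le\alpha$, and it then predicts $x^\top V^{-1}y$. If it does not know $x$, it can be updated with a label $z$:
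$$w=\alpha^2/\|x\|_{V^{-1}}^2,\qquad V\gets V+wxx^\top,\qquad y\gets y+wzx.$$

As in Auer (2002), we arrange estimators in *layers*, with one estimator per expert in each layer.

> **Algorithm 1: `WinMatch`.** Layer $j\in[J]$ uses $\mathsf{Est}(s+4K\varepsilon_j,\varepsilon_j)$. Its $K$ estimators are updated together, so they share $V$.
>
> In round $t$, set $\hat\mu=0\in\mathbb R^K$. For $j=1,\dots,J$:
> 1. If layer $j$ knows $x_t$, replace $\hat\mu$ by its predictions.
> 2. Otherwise draw $a_t\sim p$, where $p_a\propto\max\{\hat\mu_a,0\}+2\varepsilon_j$, and query. Update the layer's estimator of every expert $a$ with the label $\mathbf 1[a_t=a]\,r_{t,a}/p_a$. End the round.
>
> If all layers know $x_t$, play $\arg\max_a\hat\mu_a$ without querying.

### 3.2 Main Results

**Theorem 3.1.** *The regret of* `WinMatch` *is*
$$\tilde O\Big(\frac{TdK}m+T\sqrt{\frac{sd}m}+m_0+\sqrt{dKT}\Big).$$

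*Proof Sketch.* The label of expert $a$ has second moment at most $\mu_{t,a}/p_a$. Sampling in proportion to the win rates makes this about $s$ for all experts at once. Each layer supplies the next with adequate estimates of those rates. Accuracy $\varepsilon$ then takes $\tilde O(sd/\varepsilon^2+dK/\varepsilon)$ queries, each costing regret at most one. See Appendix A.2.

**Theorem 3.2.** $\mathcal R=\Omega\big(\min\{T,\ TdK/m+T\sqrt{sd/m}\}\big)$.

The proof is in Appendix A.4.

**Discussion:** These bounds match for every $m\le m_0$. In that range, $m_0\le T\sqrt{sd/m}$ and $\sqrt{dKT}\le TdK/m+m_0$.

For $s=1$ and $m\ge d$, the full-information rate is $\tilde\Theta(T\sqrt{d/m})$. One layer of $\mathsf{Est}(1,\varepsilon)$ attains it. The lower bound is Theorem 3.2 with two experts, where either reward determines the other, padded with experts that never win. So when $dK^2\le m\le m_0$, learning whether one expert won is worth as much as learning who won.

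## 4 Plentiful Feedback

For $m>m_0$, the learner cannot afford to lose every evaluated round. Most queries must go to experts that are nearly optimal.

### 4.1 Algorithms

To *consult* a layer on a set $C$ of experts means the following. If the estimator of some $a\in C$ does not know $x_t$, play the first such $a$, query, update that estimator with the reward, and end the round. Otherwise obtain the predictions $\hat\mu_a$ for $a\in C$.

Both algorithms begin each round by finding a short list of contenders.

> **`Screen`.** For $j=0,\dots,J-1$, consult layer $j$, which uses $\mathsf{Est}(\varepsilon_j,\varepsilon_j/16)$, on $[K]$. If $\max_a\hat\mu_a>7\varepsilon_j/16$, return the level $j$ and the list $C_t=\{a:\hat\mu_a\ge5\varepsilon_j/16\}$.
>
> If the loop finishes, play any expert and end the round.

> **Algorithm 2: `WinElim`.** Obtain $(j,C_t)$ from `Screen` and set $C=C_t$. For $i=j,\dots,J-1$:
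> 1. Consult layer $(j,i)$, which uses $\mathsf{Est}(\varepsilon_j,\varepsilon_i/8)$, on $C$.
> 2. Keep in $C$ the experts whose prediction is within $\varepsilon_i/4$ of the largest.
>
> If the loop finishes, play any expert in $C$.

The second algorithm merges experts into teams with a count-min sketch (Cormode and Muthukrishnan, 2005). Let $U=\lceil2s/\varepsilon\rceil$ and $R=\lceil2\ell\rceil$. Draw independent uniformly random maps $h_1,\dots,h_R:[K]\to[U]$. Let $\mathcal N$ be an $(\varepsilon/L)$-net of the ball of radius $K$ in $\mathbb R^d$, with $|\mathcal N|\le(3KL/\varepsilon)^d$.

A *router* is an array $\phi\in\mathcal N^{R\times U}$. In round $t$, it recommends
$$\pi_\phi(t)=\arg\max_{a\in C_t}\ \min_{i\in[R]}\langle\phi_{i,h_i(a)},x_t\rangle .$$
The logarithm of the number of routers is at most
$$H:=RUd\log(3KL/\varepsilon)=\tilde O(sd/\varepsilon).$$
We run Exp4 (Auer et al., 2002) over the routers and query at random.

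> **Algorithm 3: `WinHash`.** Let $\gamma=\varepsilon/(8s)$, $q=\min\{1,H/(\gamma\varepsilon T)\}$ and $\eta=\gamma q$. Give every router weight one. In round $t$:
> 1. Obtain $C_t$ from `Screen`. If $\gamma|C_t|>1/2$, play any expert and end the round.
> 2. Let $P_t(a)$ be the fraction of weight recommending $a$. Draw $a_t\in C_t$ from $p_t(a)=(1-\gamma|C_t|)P_t(a)+\gamma$.
> 3. Query with probability $q$. For $a\in C_t$, put $z_{t,a}=\mathbf 1[\text{queried},\,a_t=a]\,r_{t,a}/(qp_t(a))$.
> 4. Multiply the weight of each $\phi$ by $\exp(\eta z_{t,\pi_\phi(t)})$.

`WinMatch` and `WinElim` take $\tilde O(Kd^2)$ time per round. `WinHash` takes exponential time, but it is needed only when $T<dK^3/s^2$.

### 4.2 Main Results

**Theorem 4.1.** *The regrets of* `WinElim` *and* `WinHash` *are, respectively,*
$$\tilde O\Big(\frac{TdK}m+T\sqrt{\frac{d\kappa}m}\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{TdK}m+T\Big(\frac{s^2d}m\Big)^{1/3}\Big).$$

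*Proof Sketch.* Screening costs regret $\tilde O(dK)$ on the rounds it queries. An expert listed at level $j$ has mean about $\varepsilon_j$ and variance at most $\varepsilon_j$. A trace inequality shows that only $O(sd/\varepsilon_j)$ experts are ever listed at that level, which gives the first bound. For the second, a team's total win rate is again linear, so some router is nearly optimal. Screening reduces the cost of Exp4's forced exploration from order $K\gamma$ to order $s\gamma$ per round. See Appendix A.3.

**Theorem 4.2.**
$$\mathcal R=\Omega\Big(\min\Big\{T,\ T\sqrt{\frac{d\kappa}m},\ T\Big(\frac{s^2d}m\Big)^{1/3},\ m_0+\sqrt{d\kappa T}\Big\}\Big).$$

The proof is in Appendix A.5. To combine the four theorems, define
$$\rho(k)=\frac{dK}m+\sqrt{\frac{sd}m}+\min\Big\{\sqrt{\frac{d\kappa}m},\ \Big(\frac{s^2d}m\Big)^{1/3},\ \Big(\frac{sd}T\Big)^{1/3}+\sqrt{\frac{dk}T}\Big\}.$$

**Corollary 4.3.** *We have $\mathcal R=\Omega(T\min\{1,\rho(\kappa)\})$ and $\mathcal R=\tilde O(T\min\{1,\rho(K)\})$. These bounds agree up to logarithms if $K\le sd$, or $T\ge dK^3/s^2$, or $m\le m_0$, or $m=T$.*

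*Proof.* Take the best of the three upper bounds and the larger of the two lower bounds. If $K\le sd$, then $\kappa=K$. If $T\ge dK^3/s^2$, then $\sqrt{dK/T}\le(sd/T)^{1/3}$. The case $m\le m_0$ was treated in Section 3.2. If $m=T$, the third entry of the minimum is at least the first for both values of $k$. ∎

The table in Section 1 is the case $T\ge dK^3/s^2$. There the second entry of the minimum can be dropped, because $(s^2d/m)^{1/3}\ge(sd/T)^{1/3}$.

## 5 Conclusions

For linear win rates with one winner and a long horizon, the price of bandit feedback is polylogarithmic at moderate budgets and about $\sqrt{\min\{d,K\}}$ at large budgets. Between the two lies a range in which more feedback does not improve the minimax rate. An efficient replacement for `WinHash` is a natural next step.

## Limitations

We have not determined the rate when $K>sd$, $T<dK^3/s^2$ and $m_0<m<T$ all hold. There our bounds differ in one term, $\sqrt{dKT}$ against $\sqrt{d\kappa T}$. Prompts cannot react to the learner, $s$ is known, and win rates are exactly linear. We assume that a verdict on the chosen expert is available without the full ranking. We report no experiments.

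# Appendix

## A Detailed Proofs

### A.1 Common Steps of the Upper Bounds

**Lemma A.1.**

*(a) In $T$ rounds, $\mathsf{Est}(v,\delta)$ is updated at most $2d\alpha^{-2}\log(1+TL^2/\alpha^2)$ times. For the parameters we use, this is $\tilde O(dv/\delta^2)$.*

*(b) Suppose its updates used a fixed sequence of prompts $x_\tau$ and independent labels $z_\tau$ with means $\langle\theta,x_\tau\rangle$, where $\|\theta\|_2\le1$, and*
$$0\le z_\tau\le v/\delta,\qquad\operatorname{Var}z_\tau\le v.\tag{2}$$
*Then its prediction at a fixed prompt $x$ that it knows is within $\delta$ of $\langle\theta,x\rangle$, with probability at least $1-2e^{-\ell}$.*

*Proof.* (a) Each update multiplies $\det V$ by $1+\alpha^2\ge e^{\alpha^2/2}$. Since all weights are below one, $\det V$ grows in total by a factor of at most $(1+TL^2/\alpha^2)^d$.

(b) Put $c_\tau=w_\tau x^\top V^{-1}x_\tau$. The error equals
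$$\sum_\tau c_\tau(z_\tau-\mathbb Ez_\tau)-\alpha^2x^\top V^{-1}\theta .$$
The last term has absolute value at most $\alpha^2$, because $\|x\|_{V^{-1}}\le\alpha$ and $\|\theta\|_{V^{-1}}\le1/\alpha$. Since $V$ only grows, $\sqrt{w_\tau}\,\|x_\tau\|_{V^{-1}}\le\alpha$, and so $|c_\tau|\le\alpha^2$. Also,
$$\sum_\tau c_\tau^2\le\sum_\tau w_\tau(x^\top V^{-1}x_\tau)^2\le\|x\|_{V^{-1}}^2\le\alpha^2 .$$
By Bernstein's inequality, with probability at least $1-2e^{-\ell}$ the absolute error is at most
$$\sqrt{2\alpha^2v\ell}+\frac{2\alpha^2v\ell}{3\delta}+\alpha^2\le\Big(\frac{\sqrt2}4+\frac1{24}+\frac1{16}\Big)\delta<\delta.\qquad∎$$

**Independence of the layers.** We analyze each algorithm without its budget cap. A round supplies its reward to at most one layer, or to Exp4. We may therefore give each layer, and Exp4, an independent copy of all rewards and random draws. This does not change the law of the run.

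Order the layers by their indices, with the screening layers first and the pairs $(j,i)$ in lexicographic order. Fix a layer and condition on the copies of all earlier layers. Which of its estimators are updated in a round depends only on the earlier layers and on its own matrices $V$. These matrices do not depend on its labels. By induction on the rounds, its update rounds are deterministic. Its labels are then independent and unbiased, with deterministic laws. In particular, the conditioning determines whether (2) holds.

Let $\mathcal E$ be the event that every prediction, by an estimator whose label laws so far satisfy (2), is accurate to that estimator's $\delta$. There are at most $2J^2\le2T^2$ layers. Lemma A.1(b) and a union bound give
$$\Pr(\mathcal E^c)\le4KT^3e^{-\ell}\le1/T.$$
Below we verify, by induction on the layers, that (2) always holds on $\mathcal E$.

**Tuning.** For each algorithm, we find functions $N(\varepsilon)$ and $M(\varepsilon)$ with two properties:

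- it makes at most $\Lambda N$ queries with probability at least $1-2/T$;
- its regret is at most $O(\varepsilon T)+\Lambda M$.

Here $\Lambda\ge1$ is a fixed polynomial in $\ell$. Write the claimed regret bound as $\tilde O(T\varepsilon_\star)$, and note that $\varepsilon_\star\ge dK/m\ge1/T$. Choose the power of two $\varepsilon\in[2\Lambda\varepsilon_\star,4\Lambda\varepsilon_\star)$. If $\varepsilon>1/2$, the claim follows from the trivial bound $T$.

Otherwise it suffices to check
$$\Lambda N\le m,\qquad\Lambda M\le\varepsilon T.\tag{3}$$
The budget cap then changes the run with probability at most $2/T$, which adds at most $2$ to the regret.

### A.2 Proof of Theorem 3.1

Work on $\mathcal E$. We claim that $|\hat\mu_a-\mu_{t,a}|\le2\varepsilon_j$ for all $a$ whenever a prompt enters layer $j$. This is clear for $j=1$.

Assume the claim for $j$, and put $u_a=\max\{\hat\mu_a,0\}+2\varepsilon_j$. Then
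$$\max\{\mu_{t,a},\varepsilon_j\}\le u_a\le\mu_{t,a}+4\varepsilon_j.$$
By (1), $\sum_au_a\le v:=s+4K\varepsilon_j$, so $p_a\ge\max\{\mu_{t,a},\varepsilon_j\}/v$. The label of expert $a$ thus lies in $[0,v/\varepsilon_j]$ and has second moment at most $\mu_{t,a}/p_a\le v$. This is (2). Hence layer $j$ is accurate to $\varepsilon_j=2\varepsilon_{j+1}$, which completes the induction.

A round without a query costs at most $2\varepsilon$, and any other round costs at most one. By Lemma A.1(a), the number of queries is
$$\sum_{j=1}^J\tilde O\big(d(s+K\varepsilon_j)/\varepsilon_j^2\big).$$
We can therefore take $N=M=sd/\varepsilon^2+dK/\varepsilon$.

The first part of (3) follows from $\varepsilon\ge2\Lambda\max\{\sqrt{sd/m},dK/m\}$. The second follows from $\varepsilon\ge2\Lambda\max\{(sd/T)^{1/3},\sqrt{dK/T}\}$. ∎

### A.3 Proof of Theorem 4.1

**Lemma A.2.** *On $\mathcal E$,* `Screen` *makes $\tilde O(dK/\varepsilon)$ queries, and these rounds cost $\tilde O(dK)$ in total. A round that finishes its loop costs at most $\varepsilon$. A list returned at level $j$ satisfies*
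$$a_t^\star\in C_t,\qquad\varepsilon_j/4\le\mu_{t,a}\le\varepsilon_j\ \text{ for }a\in C_t,\qquad|C_t|\le4s/\varepsilon_j.\tag{4}$$

*Proof.* We claim that $\mu_t^\star\le\varepsilon_j$ whenever $x_t$ enters layer $j$. This is clear for $j=0$. Given the claim for $j$, the labels of layer $j$ lie in $[0,1]$ and have variance at most $\varepsilon_j$. So (2) holds, and the predictions are accurate to $\varepsilon_j/16$. A prompt moves on only if all predictions are at most $7\varepsilon_j/16$, and then $\mu_t^\star\le\varepsilon_{j+1}$. This proves the claim. It also gives $\mu_t^\star\le\varepsilon$ when the loop finishes.

Layer $j$ makes $\tilde O(dK/\varepsilon_j)$ queries, each costing at most $\varepsilon_j$. Summing over $j$ gives the two totals.

If a list is returned, then $\mu_t^\star>6\varepsilon_j/16$. The prediction for $a_t^\star$ therefore exceeds $5\varepsilon_j/16$, so $a_t^\star$ is listed. Every listed expert has mean at least $\varepsilon_j/4$, and (1) bounds their number. ∎

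The next lemma applies a standard fact about nonnegative matrices.

**Lemma A.3.** $\sum_a\max_t\mu_{t,a}\le sd$.

*Proof.* Let $t(a)$ maximize $\mu_{t,a}$, and define the $K\times K$ matrix $A_{ab}=\langle\theta_b,x_{t(a)}\rangle$. It is nonnegative with row sums at most $s$, so its eigenvalues have modulus at most $s$. Its rank is at most $d$, so at most $d$ eigenvalues are nonzero. Hence $\operatorname{tr}A\le sd$. ∎

**Regret of `WinElim`.** Work on $\mathcal E$. By (4), the labels of layer $(j,i)$ have variance at most $\varepsilon_j$. So (2) holds, and its predictions are accurate to $\varepsilon_i/8$.

We claim that on entering layer $(j,i)$, the set $C$ contains $a_t^\star$ and all its members are $\varepsilon_i$-optimal. For $i=j$, this follows from (4). The elimination step keeps $a_t^\star$, and each survivor has gap at most
$$\varepsilon_i/4+2\cdot\varepsilon_i/8=\varepsilon_{i+1}.$$
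This proves the claim, and shows that a round that finishes the loop costs at most $\varepsilon$.

By (4) and Lemma A.3, at most $\min\{K,4sd/\varepsilon_j\}$ experts are ever listed at level $j$. Layer $(j,i)$ therefore makes at most
$$\min\{K,4sd/\varepsilon_j\}\cdot\tilde O(d\varepsilon_j/\varepsilon_i^2)=\tilde O(d\kappa/\varepsilon_i^2)$$
queries, each costing at most $\varepsilon_i$.

Summing over the layers and adding Lemma A.2, we can take $N=dK/\varepsilon+d\kappa/\varepsilon^2$ and $M=\varepsilon N$. Condition (3) follows from $\varepsilon\ge2\Lambda\max\{dK/m,\sqrt{d\kappa/m}\}$ and $m\le T$.

**Regret of `WinHash`.** We first find a good router. Let $\phi^\star_{i,u}=\sum_{a:h_i(a)=u}\theta_a$, which has norm at most $K$. For fixed $t,a,i$,
$$\langle\phi^\star_{i,h_i(a)},x_t\rangle-\mu_{t,a}=\sum_{b\ne a}\mathbf 1[h_i(b)=h_i(a)]\,\mu_{t,b}.$$
This is nonnegative and has mean at most $s/U\le\varepsilon/2$. By Markov's inequality and independence, its minimum over $i$ exceeds $\varepsilon$ with probability at most $2^{-R}$. So, with probability at least $1-KT2^{-R}\ge1-1/T$, that minimum is at most $\varepsilon$ for all $t$ and $a$.

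Condition on such maps $h_i$ and on a run of `Screen` in $\mathcal E$. The lists are now fixed, and the rewards seen by Exp4 keep their original laws. Round $\phi^\star$ to a router $\phi$. It gives each expert a score in $[\mu_{t,a}-\varepsilon,\ \mu_{t,a}+2\varepsilon]$. Since $a_t^\star\in C_t$, every recommendation of $\phi$ is $3\varepsilon$-optimal.

By (4), $\gamma|C_t|\le1/2$, so $p_t(a)\ge\max\{\gamma,P_t(a)/2\}$ on $C_t$. In particular, $0\le\eta z_{t,a}\le1$. Compare the final total weight with the weight of $\phi$, using $e^x\le1+x+x^2$ for $x\le1$. This gives
$$\sum_tz_{t,\pi_\phi(t)}-\sum_t\sum_aP_t(a)z_{t,a}\le\frac H\eta+\eta\sum_t\sum_aP_t(a)z_{t,a}^2,$$
where $t$ ranges over rounds with a list and $a$ over $C_t$.

Given the past, $z_{t,a}$ has mean $\mu_{t,a}$, and $\sum_aP_t(a)z_{t,a}^2$ has mean at most
$$\sum_a\frac{P_t(a)\mu_{t,a}}{qp_t(a)}\le\frac{2s}q.$$
By (4), playing $p_t$ instead of $P_t$ costs at most $\gamma|C_t|\mu_t^\star\le4s\gamma$. The expected regret against $\phi$ is therefore at most
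$$\frac H{\gamma q}+6s\gamma T\le\frac H\gamma+\frac74\varepsilon T.$$

The number of Exp4 queries is binomial with mean at most $N':=H/(\gamma\varepsilon)=\tilde O(s^2d/\varepsilon^3)$. It exceeds $2N'$ with probability at most $e^{-N'/3}\le1/T$.

Adding Lemma A.2, we can take $N=dK/\varepsilon+s^2d/\varepsilon^3$ and $M=\varepsilon N$. Condition (3) follows from $\varepsilon\ge2\Lambda\max\{dK/m,(s^2d/m)^{1/3}\}$ and $m\le T$. ∎

### A.4 Proof of Theorem 3.2

Both lower bounds use the following random instance. From now on, $\varepsilon\in(0,1/4]$ is a parameter of the instance.

**Construction.** There are $K'=Bgc\le K$ active experts, and the others have mean zero. The active experts form $B$ *blocks*. Each block consists of $g$ *groups* of size $c\ge2$. There are also $D$ *topics*, with $DB\le T$.

For each pair $u=(i,b)\in[D]\times[B]$, independently draw a hidden expert $W_u$ uniformly from block $b$. A prompt specifies a topic $i$ and a group $G$. On that prompt, an active expert $a$ has mean
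$$\beta+\nu\,\mathbf 1[a\in G]+\varepsilon\,\mathbf 1\big[a\in\{W_{i,1},\dots,W_{i,B}\}\big].\tag{5}$$
We choose $\beta$ so that $K'\beta+c\nu+B\varepsilon=s$. We require that $\nu\ge\varepsilon$ or that there is only one group.

The pairs $u$ are visited in lexicographic order, in *phases* of $n=\lfloor T/(DB)\rfloor$ rounds. Throughout phase $u=(i,b)$, the prompt consists of topic $i$ and the group of $W_u$. In this phase, $W_u$ is best by a margin of at least $\varepsilon$. Leftover rounds repeat the last prompt.

For $u=(i,b)$, define two counts:

- $X_u$ is the number of rounds of phases $(i,b')$, $b'<b$, in which an expert of block $b$ is played;
- $Y_u$ is the number of rounds of phase $u$ that are queried.

Let $\mathrm{kl}$ denote the Bernoulli relative entropy, which satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Put
$$I_1=\frac{\mathrm{kl}(\beta,\beta+\varepsilon)}{gc},\qquad I_2=\frac{\mathrm{kl}(\beta+\nu,\beta+\nu+\varepsilon)}c,\qquad Z_u=I_1X_u+I_2Y_u.$$

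**Lemma A.4.** *If $\frac1{DB}\sum_u\mathbb EZ_u\le\frac1{256}$, then the regret, averaged over the hidden experts, is at least $\varepsilon T/8$.*

*Proof.* Fix $u=(i,b)$ and write $W=W_u$. Let $\hat a_u$ be the expert played in a uniformly random round of phase $u$. We build a tester for $W$ that simulates the learner up to that round and outputs $\hat a_u$. It draws the other hidden experts itself, and learns about $W$ in three steps.

1. Whenever a round counted by $X_u$ occurs, it samples the reward of the played expert $a$. This has mean $\beta+\varepsilon\mathbf 1[a=W]$. It stores the reward, so it can answer any later query to that round.
2. When phase $u$ starts, it is told the group of $W$.
3. Whenever the learner queries a new round of phase $u$ in which it played a member $a$ of that group, the tester samples the reward. This has mean $\beta+\nu+\varepsilon\mathbf 1[a=W]$.

The tester knows the law of every other reward it needs, and generates those itself. Let $N_1$ and $N_2$ count its samples in steps 1 and 3. It aborts, with no output, just before $I_1N_1+I_2N_2$ would exceed $1/32$. By Markov's inequality, it aborts with probability at most $32\,\mathbb EZ_u$.

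Let $\mathbb P$ be the joint law of $W$ and the tester's transcript. Define $\mathbb Q$ in the same way, but delete the term $\varepsilon\mathbf 1[a=W]$ in steps 1 and 3. Under $\mathbb Q$, step 1 is independent of $W$, and the whole transcript depends on $W$ only through its group. Hence the tester succeeds under $\mathbb Q$ with probability at most $1/c\le1/2$.

For the same reason, the expected numbers of samples of $W$ under $\mathbb Q$ in steps 1 and 3 are $\mathbb E_{\mathbb Q}N_1/(gc)$ and $\mathbb E_{\mathbb Q}N_2/c$. The chain rule gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}[I_1N_1+I_2N_2]\le1/32.$$
By Pinsker's inequality, the total variation distance is at most $1/8$. Accounting for aborts,
$$\Pr(\hat a_u=W_u)\le\tfrac12+\tfrac18+32\,\mathbb EZ_u.$$
The average of the right side over $u$ is at most $3/4$. The regret is thus at least $\varepsilon nDB/4\ge\varepsilon T/8$. ∎

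To prove Theorem 3.2, take
$$B=g=1,\qquad c=K,\qquad\nu=0,\qquad\beta=\frac{s-\varepsilon}K,\qquad D=\min\{d,m\}.$$
All means are at most $3/4$. Encode topic $i$ as $\sqrt d\,e_i$. The entries of each $\theta_a$ then lie in $[0,1/\sqrt d]$, so the instance is valid.

Since $K(\beta+\varepsilon)\ge(s+K\varepsilon)/2$, we have $I_2\le8\varepsilon^2/(s+K\varepsilon)$. Choose
$$\varepsilon=2^{-11}\min\big\{1,\ \max\{dK/m,\sqrt{sd/m}\}\big\}.$$
Then $I_2\le8\min\{\varepsilon/K,\varepsilon^2/s\}\le D/(256m)$, whether $D=d$ or $D=m$. Since $X_u=0$ and $\sum_uY_u\le m$, Lemma A.4 gives $\mathcal R\ge\varepsilon T/8$. ∎

### A.5 Proof of Theorem 4.2

If $m\le dK$, Theorem 3.2 gives $\mathcal R=\Omega(T)$. If $d=1$, then $\kappa=s$, and Theorem 3.2 again suffices. So assume $m>dK$ and $d\ge2$, which implies $\kappa\ge2s$. Choose
$$\varepsilon=2^{-7}\min\Big\{\sqrt{\frac{d\kappa}m},\ \Big(\frac{s^2d}m\Big)^{1/3},\ \max\Big\{\Big(\frac{sd}T\Big)^{1/3},\sqrt{\frac{d\kappa}T}\Big\}\Big\}\le2^{-7}.$$
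With $k=\lfloor\kappa/(2s)\rfloor$, use the construction of Appendix A.4 with
$$c=2s,\qquad\nu=\tfrac14,\qquad D=\lceil d/2\rceil,\qquad B=\min\{k,\lfloor s/(4\varepsilon)\rfloor\},\qquad g=\lfloor k/B\rfloor .$$
Then $\beta=(s/2-B\varepsilon)/K'$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
$$B\ge\min\Big\{\frac\kappa{4s},\frac s{8\varepsilon}\Big\},\qquad\max\Big\{2s,\frac\kappa4\Big\}\le K'\le K,\qquad\frac s{4K'}\le\beta\le\frac14.$$

**Validity.** All means lie in $[0,3/4]$, and $DB\le dK<T$. There are $Bg\le\lfloor d/2\rfloor$ groups, so each topic and each group can have its own coordinate. Encode $(i,G)$ as $\sqrt{d/2}\,(e_i+e_G)$. Put the middle term of (5) on the group coordinates of $\theta_a$ and the other terms on its topic coordinates, all scaled by $\sqrt{2/d}$. Every entry lies in $[0,1/\sqrt{2d}]$, so the norm constraints hold.

**Information.** We have $\beta+\varepsilon\le1/2$ and $\beta+\nu+\varepsilon\in[1/4,3/4]$. Therefore
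$$I_1\le\frac{2B\varepsilon^2}{K'(\beta+\varepsilon)}\le\frac{8B\varepsilon^2}{s+\kappa\varepsilon},\qquad I_2\le\frac{3\varepsilon^2}s.$$

Suppose that some learner has regret below $\varepsilon T/8$, averaged over the hidden experts. A round counted by $X_u$ costs at least $\nu=1/4$, and it is counted for only one $u$. Hence $\sum_u\mathbb EX_u\le\varepsilon T/2$. Together with $\sum_uY_u\le m$, this gives
$$\frac1{DB}\sum_u\mathbb EZ_u\le\frac{8\varepsilon^3T}{d(s+\kappa\varepsilon)}+\max\Big\{\frac{24\varepsilon^2m}{d\kappa},\frac{48\varepsilon^3m}{s^2d}\Big\}\le(8+48)\,2^{-14}<\frac1{256}.$$
Lemma A.4 now gives regret at least $\varepsilon T/8$, a contradiction. ∎

## B Related Work

Observation budgets were studied for prediction with expert advice by Cesa-Bianchi et al. (2005), and for adversarial bandits by Audibert and Bubeck (2010). Querying when a linear estimate is uncertain is standard in selective sampling (Cesa-Bianchi et al., 2009). Wei et al. (2026) introduced the protocol that we use. Their lower bounds concern Gaussian rewards with signed means, so they do not apply under (1). The exponent $2/3$ is familiar from partial monitoring, where informative actions can be costly (Bartók et al., 2014). In our problem every action reveals its own reward, and the plateau comes from unequal variances combined with the budget.

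For sparse rewards without contexts, regret $\tilde O(K+\sqrt{sT})$ is possible (Bubeck et al., 2018). For bandit classification with a finite class $\mathcal H$, Erez et al. (2024a) proved the rate $\tilde\Theta(\min\{|\mathcal H|+\sqrt T,\sqrt{KT\log|\mathcal H|}\})$ and asked about structured infinite classes. Our case $m=T$ settles one such model, under well-specified linear probabilities. Crammer and Gentile (2013) studied a closely related noise model and obtained $\tilde O(\sqrt T)$ regret with a leading factor that grows with $K$.

The closest results to Section 3 concern PAC learning from i.i.d. contexts. There the leading term of the sample complexity scales with sparsity rather than with $K$ (Erez et al., 2024b; Erez and Koren, 2025; see also Erez et al., 2026). Low-variance importance weighting for sparse rewards comes from that line of work, in which exploration is not charged as regret. We allow arbitrary prompt sequences and control queries and regret together. Shrinking a list of candidate labels also appears in Hanneke et al. (2026).

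Our layers follow Auer (2002) and Chu et al. (2011), and our regression weights follow Zhao et al. (2023). Their variance-dependent bounds do not by themselves remove $K$, since the best expert can have constant variance in every round. Hashing classes with a count-min sketch was used to save memory in supervised classification by Medini et al. (2019). We use it to reduce the number of routers that a bandit learner must compete with.
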